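# The Price of Data Augmentation under Exact Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a group leaves the data distribution exactly invariant, data augmentation is known to improve the standard error bounds for empirical risk minimization (ERM). We determine how far this falls short of improving the error itself. For least squares over a bounded convex class, augmentation can square the sample complexity, and it can do no worse: a rate $n^{-a}$ can become $n^{-a/2}$ for every $a\in(0,1)$. For rates that hold uniformly over the model, there is a phase transition. Rates faster than $n^{-1/2}$ are always preserved, while a slower rate $n^{-a}$ can drop to exactly $n^{-a/(2-2a)}$, even when plain ERM is minimax optimal. For smooth, strongly convex losses with condition number $\kappa$, the worst-case inflation of the mean squared error is exactly $(\kappa+1)^2/(4\kappa)$ at every sample size. These lower bounds hold for every nontrivial compact group. We also exhibit a loss that is polynomial in the dimension for two-layer networks with circular shifts.

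**Keywords:** Data Augmentation, Empirical Risk Minimization, Invariance, Lower Bounds, Sample Complexity

## 1. Introduction

Many learning problems have symmetries, and a common way to use them is to train on transformed copies of the data. Chen, Dobriban and Lee (2020), henceforth CDL, model this as averaging the loss over the orbits of a group. Under exact invariance, they prove three guarantees for the minimizer of the averaged loss. Its Rademacher bound is no larger than that of plain ERM. For strongly convex losses, its bound on the mean squared error (MSE) is no larger. In regular parametric models, its asymptotic covariance is no larger.

Only the third statement compares the estimators themselves. The first two compare upper bounds. Can they be improved to comparisons of the actual errors? If not, can a correct symmetry change the rate of convergence for the worse, and by how much?

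We answer these questions with matching upper and lower bounds, listed in Table 1.

| Setting | Plain ERM | Augmented ERM, worst case |
|---|---|---|
| Least squares, one distribution, $0<a<1$ | $n^{-a}$ | $n^{-a/2}$ |
| Least squares, uniform rate, $0<a<1/2$ | $n^{-a}$ | $n^{-a/(2-2a)}$ |
| Least squares, uniform rate, $a=1/2$ | $n^{-1/2}$ | $n^{-1/2}\log n$ |
| Least squares, uniform rate, $1/2<a<1$ | $n^{-a}$ | $n^{-a}$ |
| Loss with condition number $\kappa$ | $\mathrm{MSE}$ | $\frac{(\kappa+1)^2}{4\kappa}\,\mathrm{MSE}$ |

*Table 1: The price of augmentation. The logarithm is shown to be necessary along a subsequence of sample sizes.*

Our contributions are the following.

1. For least squares over a bounded convex class, the error of augmented ERM is at most a constant times the square root of the error of plain ERM. A single class and a single distribution attain this at all sample sizes (Section 4.2).

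2. For rates that hold uniformly over the model, we find the exact worst-case rate of augmented ERM, with a transition at $n^{-1/2}$ (Section 4.3).

3. For smooth, strongly convex losses, we find the exact worst-case ratio of the two MSEs. We also show that the asymptotic efficiency gain can turn into a loss when the population risk has a Lipschitz gradient but no Hessian at its minimizer (Section 4.4).

4. Our examples (Section 5) separate the two forms of augmentation in CDL. Averaging the *estimator* over the group can be polynomially better than averaging the *loss*, and than restricting to invariant functions.

5. For quadratic two-layer networks with circular shifts, a weak signal and a correctly tuned weight norm, augmentation multiplies the excess risk by at least $c\,d^{1/10}/\sqrt{\log d}$ in dimension $d$ (Section 6).

## 2. Some related work

**Benefits of invariance.** Averaging a predictor over the group cannot increase a convex risk (Lyle et al., 2020; Elesedy and Zaidi, 2021). Gains have been quantified for kernel methods (Mei et al., 2021; Tahmasebi and Jegelka, 2023) and for projection estimators (Tahmasebi et al., 2026). Mei et al. find that augmented kernel ridge regression is superior to symmetrizing the output. In our examples the order is reversed.

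**Harm from augmentation.** Huang, Orbanz and Austern (2022) show that augmentation can increase the variance of nonlinear statistics, even under invariance. Lawrence et al. (2025) observe that it can move ridgeless regression to its interpolation threshold, where the risk diverges, even for symmetric data. These are the closest precedents. They analyze particular statistics and models, and do not determine the worst case over a family of ERM problems. Shao, Montasser and Blum (2022) show that augmentation can hurt in PAC learning, without assuming that the feature distribution is invariant.

**Least squares over convex classes.** Birgé and Massart (1993) showed that ERM can have rate about $n^{-1/p}$, instead of $n^{-2/(2+p)}$, on classes with entropy $\varepsilon^{-p}$ and $p>2$. See also Chatterjee (2014) and Kur et al. (2020). The invariant part of our example is of this type. What has to be added is a class with exactly this invariant part on which plain ERM is fast. Al-Ghattas (2026) shows that tightening a convex constraint can increase risk in a Gaussian sequence model, an effect that disappears to leading order as the noise vanishes. Here the exponent of the rate changes, although the smaller class is the orthogonal projection of the larger one.

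**Sources of the techniques.** We use the offset complexity and symmetrization of Liang, Rakhlin and Sridharan (2015), and local packing as in Yang and Barron (1999). The second inequality of Lemma 1 is akin to the lower bounds of Kur and Rakhlin (2021). That noise directions can act as a regularizer is familiar from benign overfitting (Bartlett et al., 2020). The upper bound in Theorem 4 is a mean-square version of a deterministic bound of Zamani, Glineur and Hendrickx (2024, Theorems 4.1 and 5.1), who obtained the same constant. Our addition is that augmentation of i.i.d. data attains it for every $n$.

## 3. Methodology

### 3.1 Three estimators

A compact group $G$, with Haar probability measure $\mathbb Q$, acts on the sample space. The data $X_1,\dots,X_n$ are i.i.d., and *exact invariance* means $gX=_dX$ for all $g\in G$. For $g=(g_1,\dots,g_n)\sim\mathbb Q^n$, let
$$R_n(\theta)=\frac1n\sum_{i=1}^n L(\theta,X_i),\qquad R_n^g(\theta)=\frac1n\sum_{i=1}^n L(\theta,g_iX_i).$$
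Plain ERM, augmented ERM, and the mean of CDL's *augmentation distribution* are
$$\hat\theta_n\in\arg\min R_n,\qquad \hat\theta_{n,G}\in\arg\min \mathbb E_gR_n^g,\qquad \tilde\theta_n=\mathbb E_g\hat\theta_n^g,$$
where $\hat\theta_n^g$ is plain ERM applied to the transformed sample. By Jensen's inequality, $\tilde\theta_n$ is never worse than $\hat\theta_n$ under a convex measure of error (CDL, Section 4.1).

We assume that minimizers exist and that all suprema and selections are measurable. The results hold for every such selection. The classes in our examples are compact in the supremum norm.

### 3.2 Regression

Let $\mathcal F$ be a convex class of functions bounded in absolute value by $B\ge1$. We observe
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i\sim P,\quad \xi_i\sim\mathcal N(0,1),\quad f_0\in\mathcal F,$$
with all $X_i$ and $\xi_i$ independent, and we use the squared loss. The group acts on the features only. Exact invariance holds when both $P$ and $f_0$ are invariant. We write $\hat f_n$, $\hat f_{n,G}$ and $\tilde f_n$ for the three estimators.

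Let $\|h\|_P^2=\int h^2dP$, $\|h\|_n^2=n^{-1}\sum_i h(X_i)^2$, and $\langle\xi,h\rangle_n=n^{-1}\sum_i\xi_ih(X_i)$. The *excess risk* and the *error* of an estimator are
$$\operatorname{exc}(\hat f)=\mathbb E\|\hat f-f_0\|_P^2,\qquad \operatorname{err}(\hat f)=\operatorname{exc}(\hat f)+\mathbb E\|\hat f-f_0\|_n^2 .$$
We prove upper bounds for the larger quantity and lower bounds for the smaller one. Constants $c,C>0$ never depend on $n$, $P$ or $f_0$.

## 4. Theoretical results

### 4.1 A comparison lemma

The two estimators can be compared through the offset complexity
$$\omega_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\big\{2\langle\xi,h\rangle_n-\|h\|_n^2\big\}.$$
For $\mathcal H=\mathcal F-f_0$, this is the expected amount by which plain ERM fits the training set better than the truth does.

**Lemma 1 (Comparison lemma).** *Under exact invariance, there is a constant $C$ depending only on $B$ such that*
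$$\operatorname{err}(\hat f_{n,G})\le C\,\omega_n(\mathcal F-f_0),\qquad \omega_n(\mathcal F-f_0)\le 2\big(\mathbb E\|\hat f_n-f_0\|_n^2\big)^{1/2}.$$

*Proof.* See Appendix A.1. ∎

### 4.2 Rates at a single distribution

**Theorem 2 (Augmentation can square the sample complexity).**

1. *Under exact invariance, $\operatorname{err}(\hat f_{n,G})\le C\operatorname{err}(\hat f_n)^{1/2}$ for every $n$, with $C$ depending only on $B$.*

2. *Let $G$ be nontrivial and let $a\in(0,1)$. There are a bounded convex class, closed under $G$, and an invariant pair $(P,f_0)$ such that for all $n\ge2$,*
$$\operatorname{err}(\hat f_n)\le Cn^{-a},\qquad \operatorname{exc}(\hat f_{n,G})\ge cn^{-a/2}.$$

*Proof.* Part 1 follows from Lemma 1. Part 2 follows from parts 1 and 3 of Proposition 5 with $p=2/a$. ∎

**Interpretation.** If plain ERM reaches error $\varepsilon$ with $N\asymp\varepsilon^{-1/a}$ samples, then $O(N^2)$ samples suffice for augmented ERM, and this many can be necessary. The loss occurs even for rates arbitrarily close to the parametric rate $1/n$.

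### 4.3 Uniform rates

One may suspect that plain ERM wins in Theorem 2 only because it is unusually accurate at one distribution. The next result shows that this is the explanation for rates faster than $n^{-1/2}$, but that a loss remains for slower rates. Define
$$\psi_a(n)=\begin{cases}n^{-a/(2-2a)},&0<a<1/2,\\ n^{-1/2}\log n,&a=1/2,\\ n^{-a},&1/2<a<1.\end{cases}$$

**Theorem 3 (Phase transition for uniform rates).**

1. *Let $a\in(0,1)$. Suppose that $\operatorname{exc}(\hat f_n)\le An^{-a}$ for all $n$, all $P$ and all $f_0\in\mathcal F$. Then for every compact group, every invariant pair $(P,f_0)$ and all $n\ge2$,*
$$\operatorname{err}(\hat f_{n,G})\le C\psi_a(n),$$
*where $C$ depends only on $a,A,B$.*

2. *Let $G$ be nontrivial and let $a\in(0,1/2]$. There is a bounded convex class $\mathcal F$, closed under $G$, such that $\operatorname{err}(\hat f_n)\le Cn^{-a}$ for all $n$, all $P$ and all $f_0\in\mathcal F$, while at one fixed invariant pair*
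$$\operatorname{exc}(\hat f_{n,G})\ge c\,\psi_a(n).$$
*This holds for all $n\ge2$ if $a<1/2$, and for infinitely many $n$ if $a=1/2$. If $a<1/2$, then $n^{-a}$ is also the minimax rate over invariant pairs.*

*Proof.* For part 1, see Appendix A.2. Part 2 follows from parts 1 and 2 of Proposition 5 with $p=2/a-2$. ∎

**Interpretation.** Apart from the logarithm, a uniform sample complexity $N$ becomes $N+(\varepsilon N)^2$ in the worst case. For $a<1/2$, the estimator that ignores the symmetry is rate-optimal among all estimators, including those that know the group. Augmenting it destroys this optimality.

**Order of averaging and minimization.** In both theorems, $\operatorname{exc}(\tilde f_n)\le Cn^{-a}$ by Jensen's inequality. Hence $\mathbb E_g\arg\min$ can converge polynomially faster than $\arg\min\mathbb E_g$. In our examples, least squares over the invariant members of the class is itself an augmented ERM. The lower bounds therefore also apply to CDL's constrained estimator.

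### 4.4 Smooth and strongly convex losses

We return to a general loss with parameter space $\mathbb R^d$. Assume that each $L(\cdot,x)$ is $\lambda$-strongly convex and has a $\beta$-Lipschitz gradient, and that the loss and its gradient are integrable over orbits. Let $\theta_0$ be the population minimizer and $\mathrm{MSE}(\hat\theta)=\mathbb E\|\hat\theta-\theta_0\|^2$. Let $\kappa=\beta/\lambda$, and let $K=(\kappa+1)^2/(4\kappa)$ be the Kantorovich constant.

**Theorem 4 (The exact constant).**

1. *Under exact invariance, $\mathrm{MSE}(\hat\theta_{n,G})\le K\cdot\mathrm{MSE}(\hat\theta_n)$ for every $n$. Moreover, on every sample,*
$$\|\hat\theta_{n,G}-\tilde\theta_n\|^2\le(K-1)\,\mathbb E_g\|\hat\theta_n^g-\tilde\theta_n\|^2 .$$

2. *For every nontrivial $G$, every $\kappa>1$ and every $n$, the ratio $\mathrm{MSE}(\hat\theta_{n,G})/\mathrm{MSE}(\hat\theta_n)$ can be arbitrarily close to $K$, with exactly invariant Gaussian data.*

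3. *For every nontrivial $G$ and every $\kappa>1$, there is one such problem in which the ratio does not depend on $n$ and exceeds $K/5$.*

*Proof.* For part 1, see Appendix A.3. Parts 2 and 3 follow from Proposition 6. ∎

**Implications for asymptotic efficiency.** CDL (Section 4.2.3) prove that the relative efficiency of augmented ERM is at least one, assuming a second-order expansion of the population risk at $\theta_0$. In part 3, the dimension is fixed and the relative efficiency is below $20/\kappa$. Their assumption therefore cannot be replaced by strong convexity and a Lipschitz gradient.

**Finite augmentations.** The upper bounds in this section never use that $g$ has the Haar distribution. They hold for any distribution on $G^n$ chosen independently of the data, and in particular for finitely many transforms per data point.

## 5. Examples

By the Peter–Weyl theorem, a nontrivial compact group acts orthogonally on some $\mathbb R^q$ with no nonzero fixed vector. Fix such an action, so that $\int gs\,d\mathbb Q(g)=0$ for all $s\in\mathbb R^q$. The simplest case is $G=\{\pm1\}$ and $q=1$. Constants may now depend on $q$.

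### 5.1 Nonparametric regression

The features are $x=(z,s)\in[0,1)\times\mathbb S^{q-1}$, and $G$ acts on $s$. For $k\ge1$ and $1\le m\le2^k$, let $\phi_{k,m}(z)$ be the Haar function that equals $1$ on the left half of the $m$-th dyadic interval of length $2^{-k}$, equals $-1$ on its right half, and vanishes elsewhere. Define
$$\mathcal V_k=\Big\{\sum_m \alpha_m\phi_{k,m}(z):\alpha_m\in\mathbb R\Big\},\qquad \mathcal U_k=\Big\{\sum_m \langle \alpha_m,s\rangle\,\phi_{k,m}(z):\alpha_m\in\mathbb R^q\Big\}.$$
Functions in $\mathcal V_k$ are invariant, and functions in $\mathcal U_k$ have orbit average zero.

Fix $p\ge2$ and let $r_k=2^{-k/p}$. We group the levels $k$ into disjoint blocks $I_j$, $j\in\mathcal J$:

- If $p>2$, let $\mathcal J=\{1,2,3,\dots\}$ and $I_j=\{j\}$.
- If $p=2$, let $\mathcal J=\{4,8,16,\dots\}$ and $I_j=\{k:3j/4<k\le j\}$.

Set $\ell_j=(|I_j|\,r_j)^{1/2}\le1$. Consider the functions
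$$f=t+\sum_{k\ge1}r_k(v_k+u_k),\qquad v_k\in\mathcal V_k,\quad u_k\in\mathcal U_k,$$
where $v_k=0$ for $k$ outside the blocks, and the constant $t$ satisfies
$$\sum_{j\in\mathcal J}\ell_j\max_{k\in I_j}\|v_k\|_\infty\le t\le1. \tag{1}$$
Each of our two classes imposes one more constraint:
$$\mathcal F_p:\quad \sup_k\big(\|v_k\|_\infty+\|u_k\|_\infty\big)\le1,$$
$$\mathcal F_p^\circ\ \ (p>2):\quad t+\sum_k\big(20\|v_k\|_\infty+\|u_k\|_\infty\big)\le1 .$$
Both classes are convex and closed under $G$. They are compact in the supremum norm because the constraints are closed and $\sum_k r_k<\infty$. Let $P_0$ be the uniform distribution on the feature space.

**Proposition 5 (Rates in the two classes).**

1. *Let $(P,f_0)=(P_0,0)$, and suppose that $J=\lfloor\log_2n\rfloor$ belongs to $\mathcal J$. For either class, $\operatorname{exc}(\hat f_{n,G})\ge c\,\ell_J^2$. Here $\ell_J^2\asymp n^{-1/p}$ if $p>2$, and $\ell_J^2\asymp n^{-1/2}\log n$ if $p=2$.*

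2. *For $\mathcal F_p$, we have $\operatorname{err}(\hat f_n)\le Cn^{-2/(2+p)}$ for all $n$, $P$ and $f_0$. If $p>2$, then under $P_0$ every estimator has excess risk at least $cn^{-2/(2+p)}$ at some invariant $f_0\in\mathcal F_p$.*

3. *For $\mathcal F_p^\circ$ and $(P,f_0)=(P_0,0)$, we have $\mathbb E\|\hat f_n\|_\infty^2\le Cn^{-2/p}$ for all $n$.*

*Proof.* See Appendix B.1. ∎

**Understanding the construction.** ERM can fit the noise with either the $v_k$ or the $u_k$, and the two share a budget. By (1), using the $v_k$ forces an offset $t$ that is much larger than the fitted fluctuation. Plain ERM avoids this offset, because the $u_k$ fit the noise at least as well on average. After augmentation the $u_k$ no longer correlate with the noise, so the minimizer turns to the $v_k$ and incurs the offset.

### 5.2 Gaussian location

Let $k$ be a multiple of $q$, and let $X=(V,U)\in\mathbb R^k\times\mathbb R^k$ have independent components
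$$V\sim\mathcal N(0,\sigma^2I_k/k),\qquad U\sim\mathcal N(0,\sigma^2\tau^2I_k/k).$$
The group fixes $V$ and acts on $U$ through $k/q$ copies of its action on $\mathbb R^q$. For $\kappa>1$ and a closed convex function $h\ge0$ with $h(0)=0$, let
$$L(\theta,x)=\tfrac12\|\theta-x\|^2+\min_w\Big\{\tfrac{\kappa-1}2\|\theta-w\|^2+\big(1-\tfrac1\kappa\big)h(w)\Big\}.$$
The second term is a Moreau envelope, so it is convex and its gradient is $(\kappa-1)$-Lipschitz. Thus we may take $\lambda=1$ and $\beta=\kappa$, and $\theta_0=0$.

**Proposition 6 (MSE ratios in the location model).** *Let $\rho=(\kappa-1)/(\kappa+1)$.*

1. *Let $h$ be zero on $\{\|v\|+\sqrt\kappa\|u\|\le1\}$ and infinite elsewhere. Take $\tau=\rho\sqrt\kappa$ and $\sigma^2=n$. Then $\mathrm{MSE}(\hat\theta_{n,G})/\mathrm{MSE}(\hat\theta_n)\to K$ as $k\to\infty$.*

2. *Let $h(v,u)=\frac12(\|v\|+\sqrt\kappa\|u\|)^2$ and $\tau=(\kappa+1)/\sqrt\kappa$. Then the ratio does not depend on $n$ or $\sigma$, and it tends to $K\kappa/(4\kappa+1)>K/5$ as $k\to\infty$.*

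*Proof.* See Appendix B.2. ∎

## 6. A case study on two-layer nets

The preceding examples were built to be extremal. The same mechanism appears in the quadratic network of CDL (Section 5.2.2), for which they report a numerical efficiency gain of about $d/2$.

Let $X\sim\mathcal N(0,I_d)$, let $G$ be the group of circular shifts, and let
$$f(W,x)=\tfrac12\|Wx\|^2,\qquad W\in\mathbb R^{d\times d}.$$
We observe $Y=f(W_0,X)+\xi$ with standard Gaussian noise, where $W_0$ is a multiple of the identity. We consider the weak-signal scaling $\|W_0\|_F^2=n^{-1/2}$. Both estimators minimize the squared loss over the weights of the correct norm, $\|W\|_F=\|W_0\|_F$.

**Theorem 7 (Circular shifts can hurt quadratic networks).** *There is an absolute constant $c>0$ such that for all sufficiently large $d$,*
$$\lim_{n\to\infty}\frac{\operatorname{exc}(\hat f_{n,G})}{\operatorname{exc}(\hat f_n)}\ge c\,\frac{d^{1/10}}{\sqrt{\log d}} .$$

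*Proof.* See Appendix B.3. ∎

Both estimators spend their norm on the top eigenvectors of a noise matrix. Without augmentation the top eigenvalues are close together, so the weight is spread thinly. Augmentation shrinks the noise but widens the gaps between these eigenvalues, and the weight concentrates on a few spurious directions. The theorem concerns weak signals, and does not contradict gains at a fixed parameter.

## Appendix A. Proofs of the upper bounds

### A.1 Proof of Lemma 1

We first compare the two norms.

**Lemma 8 (Norm comparison).** *Let $\mathcal H$ be convex, contain $0$, and be bounded by $b\ge1$. Then*
$$\mathbb E\sup_{h\in\mathcal H}\big(\|h\|_P^2-2\|h\|_n^2\big)\le15b^2\omega_n(\mathcal H),$$
*and the same holds with the two norms exchanged.*

*Proof.* Let $P_n$ be the empirical measure. The two expressions are $\pm\frac32(P-P_n)h^2-\frac12(P+P_n)h^2$. Replace $P$ by an independent sample using Jensen's inequality, swap the paired observations according to Rademacher signs $\epsilon_i$, and split the supremum in two. This bounds both expectations by
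$$\mathbb E\sup_h\frac1n\sum_i\big\{3\epsilon_ih(X_i)^2-h(X_i)^2\big\}.$$
The contraction inequality holds in the presence of an arbitrary additive term that does not depend on the signs (Meir and Zhang, 2003, Lemma 5). Since $y\mapsto3y^2$ is $6b$-Lipschitz on $[-b,b]$, the last display is at most $\mathbb E\sup_h\{6b\langle\epsilon,h\rangle_n-\|h\|_n^2\}$.

Write $\xi_i=\epsilon_i|\xi_i|$, and let $M=3b\sqrt{\pi/2}\ge1$. By Jensen's inequality in the $|\xi_i|$, we obtain the bound
$$\mathbb E\sup_h\{2M\langle\xi,h\rangle_n-\|h\|_n^2\}=M^2\omega_n(\mathcal H/M).$$
Finally, $\mathcal H/M\subseteq\mathcal H$ and $M^2\le15b^2$. ∎

Now let $\mathcal H=\mathcal F-f_0$, and let $h^g$ be the vector $(h(g_iX_i))_{i\le n}$. Put
$$\Lambda(h)=\mathbb E_g\langle\xi,h^g\rangle_n,\qquad D(h)=\mathbb E_g\|h^g\|_n^2 .$$
Since $f_0$ is invariant, $\hat h=\hat f_{n,G}-f_0$ maximizes $2\Lambda-D$ over $\mathcal H$. Comparing with $y\hat h\in\mathcal H$ as $y\uparrow1$ gives $D(\hat h)\le\Lambda(\hat h)$. Therefore
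$$D(\hat h)\le2\Lambda(\hat h)-D(\hat h)\le\mathbb E_g\sup_h\big\{2\langle\xi,h^g\rangle_n-\|h^g\|_n^2\big\}.$$
For each $g$, the transformed sample has the law of the original one, so $\mathbb ED(\hat h)\le\omega_n(\mathcal H)$. Also,
$$\|\hat h\|_P^2\le2D(\hat h)+\mathbb E_g\sup_h\big(\|h\|_P^2-2\|h^g\|_n^2\big).$$
Lemma 8 now gives $\mathbb E\|\hat h\|_P^2\le C\omega_n(\mathcal H)$. Its exchanged form then gives $\mathbb E\|\hat h\|_n^2\le C\omega_n(\mathcal H)$.

For the second inequality, the supremum defining $\omega_n(\mathcal H)$ is attained at $\hat f_n-f_0$. It is thus at most $2\|\xi\|_n\|\hat f_n-f_0\|_n$. Apply the Cauchy–Schwarz inequality and $\mathbb E\|\xi\|_n^2=1$. ∎

### A.2 Proof of Theorem 3, part 1

Let $p=2/a-2>0$, so that $a=2/(2+p)$ and $1/p=a/(2-2a)$.

**From the rate to entropy.** Fix any $P$ and $0<\varepsilon\le2B$. Let $f_1,\dots,f_M\in\mathcal F$ lie in an $L^2(P)$ ball of radius $2\varepsilon$ and be more than $\varepsilon$ apart. Take $N=\lceil(16A/\varepsilon^2)^{1/a}\rceil$ observations. By Markov's inequality, the $f_j$ nearest to $\hat f_N$ identifies the true one with probability at least $3/4$. The pairwise Kullback–Leibler divergences are at most $8N\varepsilon^2$. Fano's inequality gives
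$$\tfrac34\log M\le8N\varepsilon^2+\log2\le C\varepsilon^{-p}.$$
So the part of $\mathcal F$ in any ball of radius $2\varepsilon$ is covered by $\exp(C\varepsilon^{-p})$ balls of radius $\varepsilon$ centered in $\mathcal F$. Iterating over $\varepsilon,2\varepsilon,4\varepsilon,\dots$ and summing a geometric series shows that the $\varepsilon$-entropy of $\mathcal F$ in $L^2(P)$ is at most $C\varepsilon^{-p}$. As $P$ was arbitrary, this also holds in $\|\cdot\|_n$.

**From entropy to offset complexity.** Condition on the features. Let $\pi$ map $\mathcal H=\mathcal F-f_0$ to a $\gamma$-net of size at most $\exp(C\gamma^{-p})$, where $\gamma\le1$. Since $\|h\|_n^2\ge\frac12\|\pi h\|_n^2-\gamma^2$,
$$2\langle\xi,h\rangle_n-\|h\|_n^2\le\big\{2\langle\xi,\pi h\rangle_n-\tfrac12\|\pi h\|_n^2\big\}+\gamma^2+2\langle\xi,h-\pi h\rangle_n .$$
The term in braces is at most $2Z_{\pi h}^2/n$, where $Z_{\pi h}$ is standard normal. Its expected maximum over the net is at most $C\gamma^{-p}/n$. For the last term we use Dudley's truncated entropy integral (Wainwright, 2019, Chapter 5). For any $0\le\alpha\le\gamma$, this gives
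$$\omega_n(\mathcal H)\le C\Big(\frac{\gamma^{-p}}n+\gamma^2+\alpha+\frac1{\sqrt n}\int_\alpha^\gamma\varepsilon^{-p/2}d\varepsilon\Big).$$
Take $\gamma=n^{-1/(2+p)}$, with $\alpha=0$ if $p<2$ and $\alpha=n^{-1/p}$ otherwise. The right side is then at most $C\psi_a(n)$, and Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 4, part 1

Let $\rho=(\kappa-1)/(\kappa+1)$, so that $1-\rho^2=1/K$. The gradient step
$$T_g(\theta)=\theta-\tfrac2{\beta+\lambda}\nabla R_n^g(\theta)$$
is $\rho$-Lipschitz (Nesterov, 2004, Theorem 2.1.12). The optimality conditions read $T_g(\hat\theta_n^g)=\hat\theta_n^g$ and $\mathbb E_gT_g(\hat\theta_{n,G})=\hat\theta_{n,G}$.

Let $e_g=\hat\theta_{n,G}-\hat\theta_n^g$ and $s^2=\mathbb E_g\|e_g\|^2$. Then
$$\|\mathbb E_ge_g\|=\big\|\mathbb E_g[T_g(\hat\theta_{n,G})-T_g(\hat\theta_n^g)]\big\|\le\rho s.$$
With $y=\|\hat\theta_{n,G}-\theta_0\|$, expanding the square gives
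$$\mathbb E_g\|\hat\theta_n^g-\theta_0\|^2\ge y^2-2\rho sy+s^2\ge(1-\rho^2)y^2.$$
Taking expectations and using $\hat\theta_n^g=_d\hat\theta_n$ proves the first claim.

For the second, note that $\mathbb E_ge_g=\hat\theta_{n,G}-\tilde\theta_n$ and $s^2=\|\mathbb E_ge_g\|^2+\mathbb E_g\|\hat\theta_n^g-\tilde\theta_n\|^2$. Substitute these in $\|\mathbb E_ge_g\|^2\le\rho^2s^2$, and use $\rho^2/(1-\rho^2)=K-1$. ∎

## Appendix B. Proofs for the examples

### B.1 Proof of Proposition 5

**Preliminaries.** Write $X_i=(Z_i,S_i)$ and $\bar\xi=n^{-1}\sum_i\xi_i$. Let $W_k$ and $W_k'$ be the maxima of $\langle\xi,\cdot\rangle_n$ over the supremum-norm unit balls of $\mathcal V_k$ and $\mathcal U_k$, attained at $v_k^*$ and $u_k^*$. Explicitly,
$$W_k=\frac1n\sum_m\Big|\sum_i\xi_i\phi_{k,m}(Z_i)\Big|,\qquad W_k'=\frac1n\sum_m\Big\|\sum_i\xi_i\phi_{k,m}(Z_i)S_i\Big\|.$$
Let $N_{k,m}$ count the $Z_i$ in the support of $\phi_{k,m}$. With $J=\lfloor\log_2n\rfloor$, put
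$$\mu_k=\frac1n\sum_m\sqrt{N_{k,m}}\le\min\{1,2^{(k-J)/2}\}.$$
We use three facts, in which $\mathbb E_\xi$ denotes expectation given the features.

(a) We have $\sqrt{2/\pi}\,\mu_k=\mathbb E_\xi W_k\le\mathbb E_\xi W_k'\le\mu_k$ and $\mathbb E_\xi W_k^2\le\mu_k^2$. Indeed, a centered Gaussian vector $\zeta$ with $\mathbb E\|\zeta\|^2=1$ has $\sqrt{2/\pi}\le\mathbb E\|\zeta\|\le1$, by diagonalization and concavity of the square root. The second-moment bound is Minkowski's inequality.

(b) Given the features, $W_k$ and $W_k'$ are $n^{-1/2}$-Lipschitz in $\xi$. Each therefore has conditional variance at most $1/n$, and one-sided tails at most $e^{-ny^2/2}$ at distance $y$ from its conditional mean.

(c) Under $P_0$, we have $\mathbb EW_k\ge\frac132^{(k-J)/2}$ for $k\le J$. Here $N=N_{k,m}$ is binomial with mean $\nu=n2^{-k}\ge1$. Hölder's inequality gives $\mathbb E\sqrt N\ge\nu^{3/2}/(\mathbb EN^2)^{1/2}\ge\sqrt{\nu/2}$. Thus $\mathbb EW_k\ge\sqrt{2^k/(\pi n)}$, and we use $n<2^{J+1}$.

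**Part 1.** Write $f=e+o$, where $e=t+\sum_k r_kv_k$ and $o=\sum_k r_ku_k$. Since $o$ has orbit average zero, the augmented empirical risk equals
$$\|\xi-e\|_n^2+\mathbb E_g\|o^g\|_n^2.$$
Both classes are closed under deleting $o$. Hence the invariant part $\hat e$ of any augmented minimizer maximizes
$$\Phi(e)=2\langle\xi,e\rangle_n-\|e\|_n^2$$
over the invariant members of the class. Let $\hat t$ be its constant term. Since $\int\hat f_{n,G}\,dP_0=\hat t$, it suffices to prove $\mathbb E\hat t^{\,2}\ge c\ell_J^2$.

For $0<\eta\le1/21$, the function $e_\eta=\eta(\ell_J+\sum_{k\in I_J}r_kv_k^*)$ belongs to the class. Its supremum norm is at most $C\eta\ell_J$, because $\sum_{k\in I_J}r_k\le C\ell_J$. For both choices of blocks,
$$\sum_{k\in I_J}r_k2^{(k-J)/2}=\ell_J^2.$$
Thus, by (c) and for a small fixed $\eta$,
$$\mathbb E\Phi(\hat e)\ge\mathbb E\Phi(e_\eta)\ge\big(\tfrac23\eta-C^2\eta^2\big)\ell_J^2\ge c\ell_J^2. \tag{2}$$

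On the other hand, (1) gives $\|v_k\|_\infty\le t/\ell_j$ for $k\in I_j$. So $\Phi(\hat e)\le2\hat t\,\Xi$, where
$$\Xi=|\bar\xi|+\sum_{j\in\mathcal J}\frac1{\ell_j}\sum_{k\in I_j}r_kW_k .$$
By (a), the $L^2$ norm of the $j$-th summand has the following bounds.

- If $p>2$, it is at most $2^{-j/(2p)}\min\{1,2^{(j-J)/2}\}$.
- If $p=2$ and $j\le J$, it is at most $|I_j|^{1/2}2^{j/4-J/2}\le2^{(j-J)/4}\ell_J$.
- If $p=2$ and $j>J$, then $j\ge2J$, and it is at most $C2^{j/4}2^{-3j/8}=C2^{-j/8}$.

Summing these geometric bounds and using $\mathbb E\bar\xi^2=1/n\le\ell_J^2$ gives $(\mathbb E\Xi^2)^{1/2}\le C\ell_J$. By (2) and the Cauchy–Schwarz inequality, $c\ell_J^2\le C\ell_J(\mathbb E\hat t^{\,2})^{1/2}$, as required.

**Part 2.** Choose $k_*\ge1$ with $2^{k_*}\asymp n^{p/(2+p)}$, and let $\delta=\sum_{k>k_*}r_k$. Let $\mathcal L$ be the span of the constants and of $\mathcal V_k,\mathcal U_k$ for $k\le k_*$. Its dimension $d_*$ is at most $(q+1)2^{k_*+1}$, so
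$$\delta^2+d_*/n\le Cn^{-2/(2+p)}.$$
For $f\in\mathcal F_p$, let $f^{\le}\in\mathcal L$ be its truncation at level $k_*$. Then $\|f-f^\le\|_\infty\le\delta$.

We compare $\hat f_n$ with the data-dependent function
$$f^*=f_0^\le+\sum_{k>k_*}r_ku_k^* .$$
It belongs to $\mathcal F_p$, since deleting some of the $v_k$ preserves (1). Also $\|f^*-f_0\|_\infty\le2\delta$. At each level, the shared budget gives $\langle\xi,v_k+u_k\rangle_n\le\max(W_k,W_k')$.

Let $h=\hat f_n^\le-f_0^\le$. The inequality $\|Y-\hat f_n\|_n^2\le\|Y-f^*\|_n^2$ now yields
$$\|\hat f_n-f_0\|_n^2\le4\delta^2+2\langle\xi,h\rangle_n+2\Upsilon,\qquad \Upsilon=\sum_{k>k_*}r_k(W_k-W_k')_+ .$$
By (a) and (b), $\mathbb E_\xi(W_k-W_k')_+\le2/\sqrt n$ for every configuration of the features. Hence $\mathbb E\Upsilon\le2\delta/\sqrt n\le\delta^2+1/n$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors of values of $\mathcal L$. Then $\mathbb E\|\Pi\xi\|_n^2\le d_*/n$, and
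$$\|h\|_n^2\le2\|\hat f_n-f_0\|_n^2+8\delta^2\le16\delta^2+4\|\Pi\xi\|_n\|h\|_n+4\Upsilon .$$
It follows that $\|h\|_n^2\le32\delta^2+16\|\Pi\xi\|_n^2+8\Upsilon$, and so $\mathbb E\|h\|_n^2\le C(\delta^2+d_*/n)$.

Next apply Lemma 8 to the members of $\mathcal L$ bounded by $2(1+\sum_k r_k)$. This set contains $h$, and its offset complexity is at most $\mathbb E\|\Pi\xi\|_n^2\le d_*/n$. We obtain $\mathbb E\|h\|_P^2\le C(\delta^2+d_*/n)$. Since $\|\hat f_n-f_0-h\|_\infty\le2\delta$, the upper bound follows.

For the minimax lower bound, let $p>2$ and consider the invariant functions
$$\ell_j+r_j\sum_m\alpha_m\phi_{j,m}\in\mathcal F_p,\qquad\alpha\in\{\pm1\}^{2^j}.$$
Two of them that differ in one sign are at squared distance $4r_j^22^{-j}$, and the Kullback–Leibler divergence of their samples is $2nr_j^22^{-j}$. Take the smallest $j$ for which this divergence is at most $1/2$. Assouad's lemma gives a minimax risk of at least $cr_j^2\asymp n^{-2/(2+p)}$.

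**Part 3.** Fix an integer $k_1\ge1$ with $2^{-k_1(1/2-1/p)}\le1/20$. Since the class is bounded by $1$, we may assume that $n$ is large and $J>k_1$. Let $\mathcal E$ be the event that

- $W_J'\ge1/5$, $\|\xi\|_n\le2$ and $|\bar\xi|\le r_J/40$;
- $\max(W_k,W_k')\le2^{(k-J)/2}+r_J/40$ for all $k\le J$.

Changing one $Z_i$ changes $\mu_J$ by at most $1/n$. McDiarmid's inequality and (a)–(c) thus give $\mathbb P(W_J'<1/5)\le2e^{-cn}$. The other conditions follow from (a) and Gaussian concentration. As $r_J\ge n^{-1/p}$,
$$\mathbb P(\mathcal E^c)\le CJ\exp(-cn^{1-2/p})\le Cn^{-2/p}.$$

On $\mathcal E$, for $k\le J$,
$$r_k\max(W_k,W_k')\le r_J\big(2^{-(J-k)(1/2-1/p)}+\tfrac1{40}\big).$$
For $k>J$, we have $r_kW_k\le r_J\|\xi\|_n\le2r_J$. Consequently,
$$r_kW_k\le2r_J\ \text{ for all }k,\qquad r_kW_k'\le r_J/10\ \text{ for }k\le J-k_1. \tag{3}$$

Let $t,v_k,u_k$ be the components of $\hat f_n$, and define
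$$\eta=t+20\sum_k\|v_k\|_\infty+\sum_{k\le J-k_1}\|u_k\|_\infty,\qquad f^*=\eta\,r_Ju_J^*+\sum_{k>J-k_1}r_ku_k .$$
Thus $f^*$ moves the budget $\eta$ to $u_J^*$. It belongs to $\mathcal F_p^\circ$, and $\|f^*\|_\infty\le r_{J-k_1}$. On $\mathcal E$, (3) gives
$$\langle\xi,f^*-\hat f_n\rangle_n\ge\eta r_J/5-\eta r_J/10=\eta r_J/10 .$$
Optimality of $\hat f_n$ gives $2\langle\xi,f^*-\hat f_n\rangle_n\le\|f^*\|_n^2\le r_{J-k_1}^2$. Hence $\eta\le Cr_J$, and
$$\|\hat f_n\|_\infty\le\eta+r_{J-k_1}\le Cn^{-1/p}\quad\text{on }\mathcal E.$$
Together with the bound on $\mathbb P(\mathcal E^c)$, this proves part 3. ∎

### B.2 Proof of Proposition 6

Let $\operatorname{prox}_h(x)=\arg\min_w\{\frac12\|x-w\|^2+h(w)\}$. Minimizing first over $\theta$ and then over $w$ shows that $L(\cdot,x)$ is minimized at
$$T(x)=\tfrac1\kappa x+\big(1-\tfrac1\kappa\big)\operatorname{prox}_h(x).$$
Up to additive constants, the plain and augmented empirical risks are $L(\cdot,(\bar V,\bar U))$ and $L(\cdot,(\bar V,0))$, where bars denote sample means. So $\hat\theta_n=T(\bar V,\bar U)$ and $\hat\theta_{n,G}=T(\bar V,0)$.

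The map $T$ is $1$-Lipschitz and commutes with separate orthogonal transformations of the two blocks. Fix unit vectors $e,e'$ and write $[y,y']=(ye,y'e')$. When $\sigma^2=n$, we have $\|\bar V\|\to1$ and $\|\bar U\|\to\tau$ in $L^2$ as $k\to\infty$. The MSE ratio therefore tends to $\|T[1,0]\|^2/\|T[1,\tau]\|^2$.

**Part 1.** Here $\operatorname{prox}_h$ is the projection onto $\{\|v\|+\sqrt\kappa\|u\|\le1\}$, so $T[1,0]=[1,0]$. Let $\nu=\kappa\rho/(\kappa+1)\in(0,1)$. The point $w=[1-\nu,\tau/(\kappa+1)]$ lies on the boundary of this set, and $[1,\tau]-w=\nu[1,\sqrt\kappa]$ is an outward normal there. So $w$ is the projection of $[1,\tau]$.

Since $(1-1/\kappa)\nu=\rho^2$ and $\kappa=(1+\rho)/(1-\rho)$,
$$T[1,\tau]=\big[1-\rho^2,\ \rho\sqrt{1-\rho^2}\,\big].$$
Its squared norm is $1-\rho^2=1/K$.

**Part 2.** Now $T$ is positively homogeneous, so the ratio is free of $n$ and $\sigma$. The optimality condition $x-w\in\partial h(w)$ is satisfied by
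$$\operatorname{prox}_h[1,0]=[\tfrac12,0],\qquad\operatorname{prox}_h[1,\tau]=[0,\kappa^{-1/2}].$$
Hence $T[1,0]=[(\kappa+1)/(2\kappa),0]$ and $T[1,\tau]=[1/\kappa,2/\sqrt\kappa]$. The ratio of the squared norms is
$$\frac{(\kappa+1)^2}{4(4\kappa+1)}=\frac{K\kappa}{4\kappa+1}. \qquad ∎$$

### B.3 Proof of Theorem 7

**The limit in $n$.** The matrix $A=\sqrt n\,W^\top W$ ranges over the compact convex set $\mathcal D=\{A\succeq0:\operatorname{tr}A=1\}$, and its true value is $I/d$. Put $\Delta=A-I/d$. As $\operatorname{tr}\Delta=0$, we have $\mathbb E(X^\top\Delta X)^2=2\|\Delta\|_F^2$. The excess risk at $A$ is therefore
$$\frac{\|\Delta\|_F^2}{2n}=\frac{\|A\|_F^2-1/d}{2n}.$$
Moreover,
$$n\{R_n(A)-R_n(I/d)\}=-\Big\langle\Delta,\frac1{\sqrt n}\sum_i\xi_iX_iX_i^\top\Big\rangle+\frac1{4n}\sum_i(X_i^\top\Delta X_i)^2 .$$
Uniformly on $\mathcal D$, this converges in distribution to $-\langle\Delta,\Gamma\rangle+\frac12\|\Delta\|_F^2$. Here $\Gamma$ is a Gaussian orthogonal ensemble matrix, with variance $1$ off the diagonal and $2$ on it. For the augmented risk the limit is the same, with $\Gamma$ replaced by its circulant part $\bar\Gamma=\int g\Gamma g^\top d\mathbb Q(g)$.

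Both limits are strictly convex. Their minimizers are the Euclidean projections $\Pi_{\mathcal D}\Gamma$ and $\Pi_{\mathcal D}\bar\Gamma$, because adding a multiple of $I$ does not affect the projection. By the argmin continuous mapping theorem and boundedness of $\mathcal D$, the limit in the theorem equals
$$\frac{\mathbb E\|\Pi_{\mathcal D}\bar\Gamma\|_F^2-1/d}{\mathbb E\|\Pi_{\mathcal D}\Gamma\|_F^2-1/d}. \tag{4}$$
The projection replaces the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ by $b_i=(\lambda_i-\lambda_*)_+$, where $\lambda_*$ is chosen so that $\sum_ib_i=1$.

**The denominator.** For every $N\le d$,
$$\sum_ib_i^2\le b_1\le b_N+\lambda_1-\lambda_N\le1/N+\lambda_1-\lambda_N .$$
We use eigenvalue rigidity (Erdős, Yau and Yin, 2012, Theorem 2.2). For each $\varepsilon>0$ and all large $d$, with probability at least $1-1/d$,
$$\big|\lambda_i/\sqrt{d+1}-\gamma_i\big|\le d^{-2/3+\varepsilon}\quad\text{for all }i.$$
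The $\gamma_i$ are the quantiles of the semicircle law, and satisfy $0\le2-\gamma_i\le C(i/d)^{2/3}$.

Take $\varepsilon=1/15$ and $N=\lceil d^{1/10}\rceil$. On this event, $\lambda_1-\lambda_N\le Cd^{-1/10}$. Since $\sum_i b_i^2\le1$ always, $\mathbb E\|\Pi_{\mathcal D}\Gamma\|_F^2\le Cd^{-1/10}$.

**The numerator.** Let $E_j$ be the orthogonal projections onto the real Fourier eigenspaces. The eigenvalue of $\bar\Gamma$ on the $j$-th space is $\langle E_j,\Gamma\rangle/\operatorname{rank}E_j$. Thus its spectrum consists of $m=\lfloor(d-1)/2\rfloor$ independent standard normal values, each of multiplicity two, and at most two further values.

Let $Z$ be standard normal. For large $d$, choose $y\ge1$ with $m\,\mathbb P(Z>y+1/y)=2y$. Then $y\le\sqrt{2\log d}$, and $y\to\infty$ as $d\to\infty$. By Chebyshev's inequality, at least $y$ eigenvalues exceed $y+1/y$, except with probability at most $2/y$. The bounds on Mills' ratio give $\mathbb P(Z>y)\le C\,\mathbb P(Z>y+1/y)$. So, by Markov's inequality, at most $C'y$ eigenvalues exceed $y$, except with probability at most $1/4$.

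For large $d$, both events occur with probability at least $1/2$. In that case $\sum_i(\lambda_i-y)_+\ge1$, so $\lambda_*\ge y$, and the projection has rank at most $C'y$. A matrix of trace one and of this rank has squared Frobenius norm at least $1/(C'y)$. Therefore $\mathbb E\|\Pi_{\mathcal D}\bar\Gamma\|_F^2\ge c/\sqrt{\log d}$. Substituting the two bounds in (4) proves the theorem. ∎
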